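\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\FF}{\mathsf{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}

\title[Certificates of linear degree for symmetric polynomials]{Hilbert's 17th problem and the Positivstellensatz in linear degree for symmetric polynomials of fixed degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Timofte's half-degree principle tests the non-negativity of a symmetric polynomial on points with few distinct coordinates, but it does not produce an algebraic certificate. We prove that, for fixed $d$, every non-negative symmetric polynomial of degree at most $d$ in $n$ variables is a quotient of two sums of squares of degree $O(n)$. For $d\geq4$ this order is optimal. More generally, every infeasible system of a fixed number of symmetric polynomial inequalities of fixed degree has a Positivstellensatz certificate of degree $O(n)$. The implied constants are not explicit. The proof rests on a characterization of the vectors that occur as the first $d$ power sums of $n$ real numbers.
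\end{abstract}
\maketitle

\section{Introduction}
By Artin's solution of Hilbert's 17th problem, every non-negative $f\in\R[X_1,\ldots,X_n]$ satisfies an identity $\sigma_1f=\sigma_0$ with sums of squares $\sigma_0$ and $\sigma_1\neq0$. The Positivstellensatz of Krivine and Stengle certifies in a similar way that a semi-algebraic set is empty \cite{BCR}. How large the degrees in these identities must be is a basic quantitative question of Real Algebra. The best published general upper bound that we know is a tower of five exponentials, due to Lombardi, Perrucci and Roy \cite{LPR}. For the Positivstellensatz, degree exponential in $n$ can be necessary even for quadratic equations \cite{GV}. For Hilbert's problem, Blekherman, Gouveia and Pfeiffer \cite{BGP} proved a lower bound linear in $n$, and their examples are symmetric quartics.

Symmetric polynomials of fixed degree $d$ are a natural class on which to ask for the true order of growth. Timofte \cite{Ti} showed that such a polynomial is non-negative as soon as it is non-negative at the points with at most $\max\{2,\lfloor d/2\rfloor\}$ distinct coordinates. Riener \cite{R1,R2} gave elementary proofs of this \emph{half-degree principle} and of the \emph{degree principle}, its counterpart for semi-algebraic sets. These principles decide non-negativity, but they yield no identity. Symmetric sums of squares are studied in \cite{BR}, and certificates valid in all dimensions at once in \cite{DS1,DS2}. In \cite{DS2}, Debus and Schabert exhibit one symmetric function of degree $8$ whose truncations need multipliers of degree at least $n/2-4$. We know of no published upper bound for symmetric polynomials of arbitrary fixed degree that improves on the general one.

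In this paper we determine the order of growth. Let $D(n,d)$ be the least number such that every non-negative symmetric polynomial of degree at most $d$ in $n$ variables satisfies an identity $\sigma_1f=\sigma_0$ as above with $\deg\sigma_0\leq D(n,d)$. Theorem \ref{thm:h17} gives
$$2\lfloor d/4\rfloor\lfloor n/2\rfloor\;\leq\;D(n,d)\;\leq\;C(d)\,n.$$
The upper bound is a special case of our main result, Theorem \ref{thm:main}. It bounds the degree in the Positivstellensatz linearly in $n$ for any fixed number of symmetric polynomials of fixed degree. A linear bound in the real Nullstellensatz follows for permutation invariant systems of equations of fixed degree, however many equations there are. The constants come from a compactness argument and are not explicit.

One might try to glue together certificates for the various multiplicity patterns in the degree principle. But degrees add up in the usual way of gluing, and the number of patterns is a power of $n$ whose exponent grows with $d$. We therefore treat all patterns at once. If there is no certificate of linear degree, then there is an abstract point whose power sums satisfy the given inequalities. They are the moments of a measure on the line. In Section \ref{sec:moments} we show that the first moments of a measure are the power sums of an actual point, provided that it satisfies a moment inequality and that its distribution function is close enough to an integer in every gap of its support. In Section \ref{sec:psatz} we obtain this integrality by rounding the $n$ coordinates at random, with probabilities that are sums of squares of degree $O(n)$. Section \ref{sec:h17} draws the consequences for Hilbert's problem.

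\section{Recognizing power sums}\label{sec:moments}
Let $p_j:=\sum_{i=1}^nX_i^j$. For $d\geq2$ put $p:=(p_1,\ldots,p_d)$ and $\Pi_{n,d}:=p(\R^n)$. This set is closed because $p_2$ is proper.

A \emph{measure} will always be a positive measure on the line with finite support. We write $F_\mu(t):=\mu((-\infty,t])$ and $\|P\|_\mu^2:=\int P^2\,d\mu$. A point $x\in\R^n$ is taken with its coordinates in increasing order and is identified with the measure $\sum_i\delta_{x_i}$. For measures $\mu,\nu$ of the same mass and every polynomial $P$,
\begin{equation}\label{eq:parts}
\int P\,d\mu-\int P\,d\nu=\int(F_\nu-F_\mu)P'\,dt.
\end{equation}

\begin{definition}
Let $\mu$ be a measure whose mass is an integer $n\geq1$, and put $e_\mu(t):=\dist(F_\mu(t),\Z)$. We call $\mu$ \emph{$K$-admissible} if every $P\in\R[T]$ of degree at most $K$ satisfies
\begin{enumerate}
\item[(A1)] $\int P^4\,d\mu\leq\left(\int P^2\,d\mu\right)^2$,
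\item[(A2)] $e_\mu(t)P(t)^2\leq2\int P^2\,d\mu$ for all $t$ outside the support of $\mu$.
\end{enumerate}
The \emph{rounding} of $\mu$ is the point $x\in\R^n$ with $F_x=\lfloor F_\mu+\frac12\rfloor$. Thus $|F_\mu-F_x|=e_\mu$.
\end{definition}

Condition (A2) bounds $e_\mu$ by twice the Christoffel function of $\mu$. Every point of $\R^n$ is $K$-admissible for all $K$. In the following converse it is essential that $K$ does not depend on $n$.

\begin{thm}\label{thm:moments}
For every $d\geq2$ there is $K\geq d$ such that for all $n\geq1$
$$\Pi_{n,d}=\Big\{\Big(\int t\,d\mu,\ldots,\int t^d\,d\mu\Big)\;:\;\mu\text{ is a $K$-admissible measure of mass }n\Big\}.$$
\end{thm}

Rounding a distribution function and then correcting the moments is a known way to construct quadrature rules with equal weights; see Peled \cite{Pe}. Here the estimates must also hold when $\mu$ is concentrated in tight clusters of very different sizes.

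We need three lemmas. The first is a form of the description of the boundary of $\Pi_{n,d}$ that goes back to \cite{Ur,Ar,Ko}. We prove it by changing the constant term of a univariate polynomial, as in \cite[Lemma 3.2]{R2}.

\begin{lemma}\label{le:signs}
Let $x,y\in\R^n$, and suppose that $p(y)$ is not an interior point of $\Pi_{n,d}$. Then $y$ has fewer than $d$ distinct coordinates. Moreover, there is a polynomial $H\neq0$ of degree less than $d$, with only real zeros, such that $(F_y-F_x)H\geq0$ almost everywhere.
\end{lemma}
\begin{proof}
At a point with at least $d$ distinct coordinates the Jacobian of $p$ has rank $d$. This gives the first claim. For the second it suffices to show that $F_y-F_x$ has fewer than $d$ sign changes. Suppose that it takes values of alternating sign at $\tau_0<\dots<\tau_d$. We may assume that no $\tau_l$ is a coordinate of $x$ or $y$.

If the sign at $\tau_l$ is positive, put $i_l:=F_y(\tau_l)$, so that $y_{i_l}<\tau_l<x_{i_l}$. If it is negative, put $i_l:=F_y(\tau_l)+1$, so that $x_{i_l}<\tau_l<y_{i_l}$. Consecutive signs $(+,-)$ give $y_{i_l}<\tau_l<\tau_{l+1}<y_{i_{l+1}}$. Consecutive signs $(-,+)$ give $x_{i_l}<x_{i_{l+1}}$, and hence $\tau_l<y_{i_l}\leq y_{i_{l+1}}<\tau_{l+1}$. So $i_0<\dots<i_d$, and the $d+1$ open intervals between $y_{i_l}$ and $\tau_l$ are disjoint.

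The polynomial $B:=\prod_l(T-y_{i_l})$ has no zero or two zeros between $\tau_l$ and $\tau_{l+1}$. Hence all $B(\tau_l)$ have the same sign. For small $\varepsilon$ of this sign, $B-\varepsilon$ has a zero in each of the $d+1$ intervals. Replace the $y_{i_l}$ by these zeros. By Newton's identities $p(y)$ does not change, and this contradicts the first claim.
\end{proof}

\begin{lemma}\label{le:error}
For all $D\geq1$ and $\delta>0$ there is $K$ such that every $K$-admissible measure $\mu$ with rounding $x$ satisfies
$$\int e_\mu|P'|\,dt\leq\delta\|P\|_x\qquad\text{whenever }\deg P\leq D.$$
\end{lemma}
\begin{proof}
We first prove this with $\|P\|_\mu$ in place of $\|P\|_x$. By scaling, it suffices to bound the integral by $\delta$ when $\|P\|_\mu\leq1$. Let $0<\gamma<1$, let $h$ be a power of $2$, and let $K\geq4hD$. Repeated use of (A1) gives $\int P^{8h}d\mu\leq1$. Put
$$R_y(v):=\frac vy\Big(1-\frac{(v-y)^2}{16}\Big)^h\quad(\gamma\leq|y|\leq2),\qquad R_y(v):=\Big(\frac vy\Big)^{4h}\quad(|y|>2).$$
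Let $G(y):=2\int R_y(P)^2d\mu$ for $|y|\geq\gamma$, and $G(y):=\frac12$ otherwise. Since $R_y(y)=1$, condition (A2) gives $e_\mu(t)\leq G(P(t))$ for almost all $t$. Therefore $\int e_\mu|P'|\,dt\leq D\int G\,dy$.

For $|v|,|y|\leq2$ we have $0\leq1-(v-y)^2/16\leq\exp(-(v-y)^2/16)$. For $|y|\leq2<|v|$ we have $|1-(v-y)^2/16|\leq(v/2)^2$. Hence for all real $v$
$$\int_{\gamma\leq|y|\leq2}R_y(v)^2\,dy\leq\gamma^{-2}\Big(v^2\sqrt{8\pi/h}+16(v/2)^{8h}\Big),\qquad\int_{|y|>2}R_y(v)^2\,dy\leq(v/2)^{8h}.$$
It follows that $\int G\,dy\leq\gamma+2\gamma^{-2}\big(\sqrt{8\pi/h}+17\cdot2^{-8h}\big)$. This is at most $\delta/D$ if we choose first $\gamma$ and then $h$.

Now use what we have proved with $2D$ and $\frac12\min\{\delta,1\}$. For $\deg P\leq D$, equation \eqref{eq:parts} and (A1) give
$$\|P\|_\mu^2-\|P\|_x^2\leq\int e_\mu|(P^2)'|\,dt\leq\tfrac12\|P^2\|_\mu\leq\tfrac12\|P\|_\mu^2.$$
So $\|P\|_\mu\leq2\|P\|_x$, and the lemma follows.
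\end{proof}

\begin{lemma}\label{le:peak}
For every $d$ there is an integer $C\geq1$ with the following property. Let $Y\subset\R$ with $1\leq|Y|\leq2d$. Let $H\neq0$ be a polynomial of degree at most $d$ all of whose complex zeros lie in $Y$, and put $u(t):=\dist(t,Y)|H(t)|$. Then for every real $\tau\notin Y$ there is a polynomial $P_\tau$ of degree at most $C$ such that
$$P_\tau'(\tau)=|H(\tau)|\quad\text{and}\quad|P_\tau(t)|\leq C\,u(t)\max\{1,u(t)/u(\tau)\}^C\quad\text{for all }t\in\R.$$
\end{lemma}
\begin{proof}
Number $Y=\{z_1,\ldots,z_m\}$ so that the distances $r_j:=|\tau-z_j|$ are non-decreasing. Put $b_j:=(d+2)^{j-1}$, so that $b_j=1+\sum_{i<j}(d+1)b_i$. Define
$$Q(t):=\frac{t-\tau}{r_1}\prod_{j=1}^m\Big(\frac{t-z_j}{\tau-z_j}\Big)^{(d+1)b_j},\qquad P_\tau:=u(\tau)Q.$$
Then $\deg P_\tau=b_{m+1}$ and $P'_\tau(\tau)=|H(\tau)|$, and $P_\tau$ vanishes on $Y$. Fix $t\notin Y$ and put $\xi:=u(t)/u(\tau)$. We write $\lesssim$ for inequality up to a factor depending only on $d$. It suffices to show that $|Q(t)|\lesssim\xi^b$ for some $b$ with $1\leq b\leq b_{m+1}$.

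Let $s:=\dist(t,Y)=|t-z_j|$ and $R:=s+r_j\geq|t-\tau|$. Every $z\in Y$ satisfies $|t-z|/|\tau-z|\geq s/(s+R)\geq s/(2R)$. Hence
$$\xi\geq2^{-d}\,\frac R{r_1}\Big(\frac sR\Big)^{d+1}.$$
Every linear factor of $Q(t)$ is at most $2R/r_1$ in absolute value. If $s>r_j$, then $s/R>\frac12$, so $R/r_1\lesssim\xi$ and $|Q(t)|\lesssim\xi^{b_{m+1}}$. If $s\leq r_j$, then $R\leq2r_j$. The linear factors with index greater than $j$ are then at most $3$, and those with index $j$ are at most $2s/R$. So $|Q(t)|\lesssim(R/r_1)^{b_j}(s/R)^{(d+1)b_j}\lesssim\xi^{b_j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Take $C$ from Lemma \ref{le:peak}. Put $\gamma:=2^{-2d-4}/d$ and define $\delta$ by $C(C+1)\gamma^{-C}\delta=2^{-d-3}$. Take $K\geq d$ from Lemma \ref{le:error} for $D=C$ and this $\delta$.

Let $\mu$ be $K$-admissible of mass $n$ with rounding $x$, and suppose that its moment vector is not in $\Pi_{n,d}$. Then $\mu\neq x$, so $e_\mu$ is positive on some interval. Lemma \ref{le:error} therefore shows that $\|\cdot\|_x$ is a norm on the polynomials of degree at most $C$. Let $B_0,\ldots,B_C$ be an orthonormal basis.

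Let $\theta\in[0,1)$ be maximal such that the first $d$ moments of $(1-\theta)x+\theta\mu$ equal $p(y)$ for some $y\in\R^n$. Then $p(y)$ is not an interior point of $\Pi_{n,d}$. Take $H$ from Lemma \ref{le:signs}. Applying \eqref{eq:parts} to a primitive of $H$ gives
\begin{equation}\label{eq:orth}
\int|F_y-F_x||H|\,dt=\int(F_y-F_x)H\,dt=\theta\int(F_\mu-F_x)H\,dt\leq\int e_\mu|H|\,dt.
\end{equation}
Let $Y$ consist of the coordinates of $y$ and the zeros of $H$, so that $|Y|\leq2d$. Define $u$ as in Lemma \ref{le:peak} and put $U:=\sum_iu(x_i)$.

Within distance $\frac12\dist(x_i,Y)$ of $x_i$ we have $|H|\geq2^{-d}|H(x_i)|$. Since $x$ and $y$ are both ordered,
\begin{equation}\label{eq:lower}
\int|F_y-F_x||H|\,dt=\sum_i\Big|\int_{y_i}^{x_i}|H|\,dt\Big|\geq2^{-d-1}U.
\end{equation}

To bound the right side of \eqref{eq:orth}, fix $V>U$. The points of $Y$ and the midpoints between consecutive ones cut $\R$ into at most $4d$ intervals. On each of them $\dist(t,Y)=|t-z|$ for an endpoint $z\in Y$. Between $z$ and $t$ we have $|H|\leq2^d|H(t)|$, so $\big|\int_z^t|H|\big|\leq2^du(t)$. Consequently
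$$\int_{u<\gamma V}e_\mu|H|\,dt\leq\tfrac12\cdot4d\cdot2^d\gamma V=2^{-d-3}V.$$
If $u(\tau)\geq\gamma V$, then $|P_\tau(x_i)|\leq C\gamma^{-C}u(x_i)$ for all $i$, and so $\|P_\tau\|_x\leq C\gamma^{-C}V$. Expanding $P_\tau$ in the orthonormal basis gives $|H(\tau)|\leq C\gamma^{-C}V\sum_l|B_l'(\tau)|$. By Lemma \ref{le:error},
$$\int_{u\geq\gamma V}e_\mu|H|\,dt\leq C\gamma^{-C}V(C+1)\delta=2^{-d-3}V.$$
Letting $V$ decrease to $U$, we find $0<\int e_\mu|H|\,dt\leq2^{-d-2}U$. This contradicts \eqref{eq:orth} and \eqref{eq:lower}.
\end{proof}

\section{The Positivstellensatz in linear degree}\label{sec:psatz}
An equation is a pair of weak inequalities, and strict inequalities can be expressed with one condition $g\neq0$. So the following statement covers all systems of sign conditions.

\begin{thm}\label{thm:main}
For all $d$ and $m$ there is a constant $C(d,m)$ with the following property. Let $n\geq1$, and let $f_1,\ldots,f_m,g\in\R[X_1,\ldots,X_n]$ be symmetric of degree at most $d$. Suppose that no $x\in\R^n$ satisfies $f_1(x)\geq0,\ldots,f_m(x)\geq0$ and $g(x)\neq0$. Then there are an integer $e\geq0$ and symmetric sums of squares $\sigma_I$ such that
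\begin{equation}\label{eq:cert}
g^{2e}+\sum_{I\subseteq\{1,\ldots,m\}}\sigma_I\prod_{i\in I}f_i=0
\end{equation}
and every summand has degree at most $C(d,m)\,n$.
\end{thm}

For systems of equations, neither their number nor their individual symmetry matters.

\begin{cor}[Real Nullstellensatz]
Let $\mathcal H\subset\R[X_1,\ldots,X_n]$ be a finite set of polynomials of degree at most $d$ which is stable under permutations of the variables. Let $g$ be any polynomial of degree at most $d$ that vanishes at all common real zeros of $\mathcal H$. Then $g^{2e}+\sigma=\sum_{h\in\mathcal H}a_hh$ for some $e\geq0$, a sum of squares $\sigma$ and polynomials $a_h$, where all summands have degree at most $C(2d,1)\,n$.
\end{cor}
\begin{proof}
Put $G:=\sum_{\pi\in S_n}(\pi g)^2$ and apply the theorem to $-\sum_hh^2\geq0$, $G\neq0$. It remains to note that $G^{2e}-g^{4e}$ is a sum of squares.
\end{proof}

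We prove the theorem by contradiction. The use of ultraproducts for degree bounds is classical \cite{PD}, but here the number of variables varies along the sequence. The transfer principle for real closed fields \cite{BCR} will be used freely.

We may assume $d\geq2$. We may also ignore the symmetry of the $\sigma_I$, which follows by averaging. Suppose that for every $k\in\N$ there is a system as in the theorem, in $n_k$ variables, with no identity \eqref{eq:cert} of degree at most $kn_k$. Fix a non-principal ultrafilter on $\N$. An \emph{internal} number, set, function or polynomial is a sequence of such objects, indexed by $k$ and taken modulo the ultrafilter. The internal real numbers form a real closed field $\RR$. We write $n,f_i,g$ for the internal objects given by our systems. A bound $O(n)$ means a bound $sn_k$ with $s\in\N$ independent of $k$.

Let $A$ be the ring of internal polynomials in $X_1,\ldots,X_n$ of degree $O(n)$, and let $A_0$ be the subring of those of bounded degree. If $a\in A_0$, then $a^n\in A$. Let $\Sigma\subset A$ be the set of internal sums of squares, where the number of squares may depend on $k$.

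The formal Positivstellensatz \cite[Proposition 4.4.1]{BCR} says the following about a family of elements of a commutative ring and a further element $b$. Either $-b^{2e}$ lies in the preordering generated by the family for some $e\geq0$, or some homomorphism to a real closed field is non-negative on the family and non-zero at $b$. Apply this to $\Sigma\cup\{f_1,\ldots,f_m\}$ and $b=g^n$. The first alternative would give identities \eqref{eq:cert} of degree $O(n_k)$ for infinitely many $k$. Hence there are a real closed field $\RR'\supseteq\RR$ and an $\RR$-algebra homomorphism
$$\varphi:A\to\RR'\qquad\text{with}\qquad\varphi(\Sigma)\geq0,\quad\varphi(f_i)\geq0,\quad\varphi(g^n)\neq0.$$
We note one consequence.
\begin{itemize}
\item[$(*)$] If $V$ is an internal matrix with a fixed finite number of columns and entries of degree $O(n)$, then $\varphi(V^tV)$ is positive semidefinite over $\RR'$.
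\end{itemize}
Indeed, the principal minors of $V^tV$ are sums of squares by the Cauchy--Binet formula.

We shall need products of $n$ factors whose coefficients depend on $\varphi$. This requires care, since $\varphi(a)\neq0$ need not imply $\varphi(a^n)\neq0$.

\begin{lemma}\label{le:field}
There is a real closed field $\FF$ with $\RR\subseteq\FF\subseteq\RR'$ and the following properties.
\begin{enumerate}
\item For $a\in A_0$, the value $\varphi(a)$ differs from an element $\st\varphi(a)\in\FF$ by less than every positive element of $\FF$. Moreover $\st\varphi(g)\neq0$.
\item Introduce a variable $Y_c$ for each $c\in\FF$. Let $\hat A$ be the ring of internal polynomials of degree $O(n)$ in $X_1,\ldots,X_n$ and finitely many $Y_c$, the finite set being independent of $k$. Then $\varphi$ extends to a homomorphism $\hat A\to\RR'$ which sends $Y_c$ to $c$ and is non-negative on internal sums of squares.
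\end{enumerate}
\end{lemma}
\begin{proof}
$(1)$ Let $\mathcal O$ be the convex hull in $\RR'$ of the ring of all $\varphi(a)/\varphi(u)$ with $a,u\in A_0$ and $\varphi(u^n)\neq0$. It is a valuation ring with ordered residue field, and $\varphi(g)$ is a unit in it.

Suppose that $D\in A_0$ and that $\varphi(D)$ is a unit. Then $\varphi(u^2)\leq\varphi(a^2D^2)$ for some $a,u$ as above. The difference $(aD)^{2n}-u^{2n}$ is $a^2D^2-u^2$ times an element of $\Sigma$. Hence $\varphi(D^n)\neq0$.

Choose a maximal set $\mathcal T\subseteq\varphi(A_0)$ whose residues are algebraically independent over $\RR$. The non-zero elements of $\RR[\mathcal T]$ are units. Let $\FF$ be the relative algebraic closure of $\RR(\mathcal T)$ in $\RR'$. Then $\FF\subseteq\mathcal O$, because $\mathcal O$ is integrally closed. The image of $\FF$ in the residue field is real closed. The residues of $\varphi(A_0)$ are algebraic over this image, and so they belong to it. This proves (1).

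$(2)$ For each $c\in\FF$ fix $D_c\in A_0$ with $\varphi(D_c)\in\RR[\mathcal T]\setminus\{0\}$, and a monic $m_c\in A_0[T]$ such that $\varphi(D_c)c$ is a zero of $\varphi(m_c)$. Let $a\in\hat A$ have degree at most $sn$. Substitute $Y_c/D_c$ for each $Y_c$ that occurs, multiply by $\Delta:=\prod_cD_c^{sn}$, and reduce modulo the $m_c(Y_c)$. Each reduction step lowers the degree in $Y$ and raises the degree in $X$ by a bounded amount. So the result is a finite sum $\sum_\alpha a_\alpha Y^\alpha$ with $a_\alpha\in A$. We have seen that $\varphi(\Delta)\neq0$, and we put
$$\varphi(a):=\varphi(\Delta)^{-1}\sum_\alpha\varphi(a_\alpha)\prod_c(\varphi(D_c)c)^{\alpha_c}.$$
This value does not change if $s$ or the set of variables is enlarged, and it defines a homomorphism. If $a$ is a sum of squares, apply the procedure to each squared polynomial. This expresses $\varphi(a)$ as a value of a quadratic form $\varphi(V^tV)$, and $(*)$ gives $\varphi(a)\geq0$.
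\end{proof}

Property $(*)$ now holds in $\hat A$ as well. Define $\FF$-linear maps $L':\FF[T]\to\RR'$ and $L:\FF[T]\to\FF$ by $L'(T^j):=\varphi(p_j)$ and $L:=\st\circ L'$, where $p_0=n$. For $P\in\FF[T]$ and an integer $s\geq1$, both $\sum_iP(X_i)^2$ and $(\sum_iP(X_i)^2)^s-\sum_iP(X_i)^{2s}$ are sums of squares. So $L'$ and $L$ are non-negative on non-negative polynomials, and
\begin{equation}\label{eq:amplify}
L(P^{2s})\leq L(P^2)^s.
\end{equation}
Take $K$ from Theorem \ref{thm:moments}. Gaussian quadrature gives a measure $\mu$ of mass $n$, with nodes and weights in $\FF$, which agrees with $L$ up to degree $4K$. It satisfies (A1) by \eqref{eq:amplify}.

Write the $f_i$ and $g$ as polynomials of degree at most $d$ in $p_1,\ldots,p_d$, with coefficients in $\RR$. We say that a measure \emph{solves the system} if its moments satisfy the resulting conditions. By Lemma \ref{le:field}(1), $\mu$ solves the system. Our task is to find a substitute for (A2). The tool is the following notion, which is modelled on the reweighting of pseudo-distributions by sums of squares \cite{BKS}.

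\begin{definition}
A \emph{lottery} consists of a sequence of finite sets, regarded as an internal set $\Omega$, and an internal family $(\pi_\omega)_{\omega\in\Omega}$ of sums of squares. We require that the $\pi_\omega$ involve only the $X_i$ and a fixed finite set of the $Y_c$, that their degrees are uniformly $O(n)$, and that $\varphi(\sum_\omega\pi_\omega)\neq0$. For an internal function $h:\Omega\to\RR$ put
$$\E(h):=\varphi\Big(\sum_\omega h(\omega)\pi_\omega\Big)\Big/\varphi\Big(\sum_\omega\pi_\omega\Big).$$
We extend $\E$ linearly to the tensor product over $\RR$ of the ring of these functions with $\RR'$.
\end{definition}

By $(*)$ we have $\E(Z^2)\geq0$ for every $Z$ in this tensor product. So the Cauchy--Schwarz inequality holds, and $\E(h)\geq0$ for internal $h\geq0$. The product of finitely many lotteries, with the product weights, is a lottery. A function of one factor has the same expectation in the product as in that factor.

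\begin{lemma}\label{le:count}
Let $\tau,r\in\FF$ with $0<r<\frac14$. Suppose that some $P\in\FF[T]$ of degree at most $K$ satisfies $P(\tau)=1$ and $L(P^2)<r$. Then for every integer $s\geq2$ there is a lottery with a function $N:\Omega\to\{0,\ldots,n\}$ such that
$$|\E N-F_\mu(\tau)|\leq\tfrac54r\qquad\text{and}\qquad\big|\E\big((N-\E N)^a\big)\big|\leq C_a\,r^s\quad(a=2,3,\ldots).$$
The real constants $C_a$ depend only on $a$.
\end{lemma}
\begin{proof}
By \eqref{eq:amplify}, $Q:=P^s$ satisfies $Q(\tau)=1$ and $L(Q^2)<r^s$. We may replace $P$ and $Q$ by polynomials with simple zeros, all in $\FF$, without raising their degrees or losing these properties. To do so, write each as a product of factors $(T-\zeta)/(\tau-\zeta)$ over $\FF(\sqrt{-1})$. Replace every factor by its real part, and then perturb the zeros slightly.

Let $\chi$ be the indicator function of $(-\infty,\tau]$. By the construction of Markov and Stieltjes \cite[\S3.411]{Sz}, there is a polynomial $q$ of degree at most $2\deg P$ with $q-P^2\leq\chi\leq q$. It is the polynomial that interpolates $\chi$ at $\tau$, and interpolates $\chi$ and $\chi'$ at the zeros of $P$. In the same way there is $\tilde q$ with $\tilde q-Q^2\leq\chi\leq\tilde q$. Put
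$$\alpha:=\tilde q,\qquad\beta:=1-\tilde q+Q^2,\qquad z:=\frac\alpha{\alpha+\beta}=\frac{\tilde q}{1+Q^2}.$$
The polynomials $\alpha$ and $\beta$ are non-negative, so $0\leq z\leq\alpha$ and $0\leq1-z\leq\beta$. Also $\beta\leq Q^2$ on $(-\infty,\tau]$ and $\alpha\leq Q^2$ on $(\tau,\infty)$. Hence
\begin{equation}\label{eq:z}
q-P^2-Q^2\leq z\leq q+Q^2,\qquad0\leq z(1-z)\leq Q^2.
\end{equation}

Write $\alpha$ and $\beta$ as sums of two squares. In the squared polynomials and in $Q$, replace each coefficient $c$ by $Y_c$. This gives $\hat\alpha$, $\hat\beta$ and $\hat Q$. On $\Omega:=\{0,\ldots,n\}$ put $N(\omega):=\omega$ and
$$\pi_\omega:=\sum_{|I|=\omega}\;\prod_{i\in I}\hat\alpha(X_i)\prod_{i\notin I}\hat\beta(X_i),\qquad\pi:=\sum_\omega\pi_\omega=\prod_{i=1}^n(\hat\alpha+\hat\beta)(X_i).$$
By telescoping, $\pi-\prod_i(1+\hat Q(X_i)^2)$ lies in the ideal of $\hat A$ generated by the finitely many coefficients of $\hat\alpha+\hat\beta-1-\hat Q^2$. These coefficients are in the kernel of $\varphi$. So $\varphi(\pi)\geq1$, and we have a lottery.

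The map $\varphi$ extends to $\hat A[1/\pi]$. Summing over the $X_i$, we thereby extend $L'$ to the rational functions whose denominator is a power of $1+Q^2$. The extension is non-negative on non-negative functions, since their numerators are sums of squares.

Formally, $\pi_\omega/\pi$ is the law of a sum of independent Bernoulli variables with parameters $z(X_i)$. The cumulants of a Bernoulli variable are the polynomials $\kappa_1(z)=z$ and $\kappa_{l+1}(z)=z(1-z)\kappa_l'(z)$. The formulas that express moments by cumulants are identities in $\hat A[1/\pi]$. Applying $\varphi$, we find that $\E N=L'(z)$. We also find that $\E((N-\E N)^a)$ is a universal polynomial without constant term in $L'(\kappa_2(z)),\ldots,L'(\kappa_a(z))$.

By \eqref{eq:z}, each of the latter values is bounded in absolute value by a constant times $L'(Q^2)<r^s$. This gives the second claim. Since $\mu$ agrees with $L$ up to degree $2K$, we have $L(q-P^2)\leq F_\mu(\tau)\leq L(q)$. Together with \eqref{eq:z} this gives $|L'(z)-F_\mu(\tau)|<r+r^s\leq\frac54r$.
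\end{proof}

An internal rational number has \emph{small height} if its numerator and denominator are at most $2^{O(n)}$ in absolute value. An internal function has small height if this holds uniformly for its values. The property is preserved by finite sums and products.

\begin{lemma}\label{le:scale}
Let $\rho\in\FF$ satisfy $2^{-sn}\leq\rho\leq1$ for some $s\in\N$. For every even $a\geq2$ and every real $\eta>0$ there is a lottery with a positive function $\tilde\rho$ of small height such that $\E((\tilde\rho/\rho-1)^a)\leq\eta$.
\end{lemma}
\begin{proof}
Choose a rational $\theta\in(0,1)$ with $(1/\theta-1)^a\leq\eta/2$, and an internal integer $\ell=O(n)$ with $\theta^\ell<2^{-sn}$. Let $b\in\N$ be large and put $Y:=Y_\rho$. On $\{0,\ldots,\ell\}$ define $\tilde\rho(\omega):=\theta^\omega$ and $\pi_\omega:=\theta^{b\omega^2}Y^{2b(\ell-\omega)}$. Since $\pi_\ell$ is a positive constant, this is a lottery.

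At a real point $Y=\theta^x$ with $0\leq x\leq\ell$, the weights are proportional to $\theta^{b(\omega-x)^2}$. Consider the weighted mean of $(\theta^{\omega-x}-1)^a$. The terms with $|\omega-x|\leq1$ contribute at most $\eta/2$. Some $\omega$ is within $\frac12$ of $x$, so the other terms contribute at most $2\sum_{i\geq1}\theta^{(3b/4-a)i}$. This is at most $\eta/2$ for a suitable $b$ independent of $k$. Hence the univariate polynomial
$$\sum_\omega\pi_\omega\big(\eta Y^a-(\theta^\omega-Y)^a\big)$$
is non-negative on $[\theta^\ell,1]$. By Luk\'acs' theorem \cite[Theorem 1.21.1]{Sz}, it lies in the preordering generated by $Y-\theta^\ell$ and $1-Y$, with no increase in degree. Now apply $\varphi$.
\end{proof}

The last lemma uses the idea of Frank and Tardos \cite{FT} that signs at bounded lattice points can be described with small integer coefficients.

\begin{lemma}\label{le:height}
Let $J$ be a finite set, and let $M\subseteq\RR^J$ be a semi-algebraic set that contains the internal grid $\Lambda:=\{0,\ldots,n\}^J$. Then there is a closed semi-algebraic set $M'$ with $\Lambda\subseteq M'\subseteq M$ which is defined by polynomials whose coefficients have small height.
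\end{lemma}
\begin{proof}
Let $G$ occur in a quantifier-free description of $M$. For each $k$, consider the polynomials of degree at most $\deg G$ whose coefficients and whose values on $\Lambda$ are each either zero or of the same sign as the corresponding coefficient or value of $G$. They form a pointed polyhedral cone of bounded dimension, described by integer data of size $n^{O(1)}$. By Cramer's rule, its extreme rays have integer generators of small height. By Carath\'eodory's theorem, $G$ is a non-negative combination of a bounded number of these generators $G_i$.

If all $G_i$ have the same signs at $w\in\RR^J$ as at some $\lambda\in\Lambda$, then so does $G$. Collect the $G_i$ for all $G$. For each of the finitely many sign patterns that they take on $\Lambda$, form the set defined by the corresponding conditions $G_i\geq1$, $G_i=0$ or $G_i\leq-1$. Let $M'$ be the union of these sets.
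\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: a box that avoids the grid.} Let $t_0<\dots<t_b$ be the nodes of $\mu$. For $1\leq j\leq b$, let $W_j$ be the value of $F_\mu$ on the $j$-th gap $(t_{j-1},t_j)$. Let $\varepsilon_j\in\FF$ be the infimum of $L(P^2)$ over all $P$ of degree at most $K$ that take the value $1$ somewhere in this gap. Put $J:=\{j:\varepsilon_j<\frac14\}$.

Call a measure $\nu$ of mass $n$ with $b+1$ nodes a \emph{witness} for $w=(w_j)_{j\in J}$ if it solves the system, satisfies (A1), and has the following property. For all $P$ of degree at most $K$, all $j$, and all $t$ in the $j$-th gap of $\nu$,
$$|F_\nu(t)-w_j|\,P(t)^2\leq2\int P^2d\nu\quad\text{if }j\in J,\qquad P(t)^2\leq4\int P^2d\nu\quad\text{if }j\notin J.$$
The points without a witness form a semi-algebraic set $M$ defined over $\RR$.

A witness for a point of $\Lambda$ would give, for almost all $k$, a real $K$-admissible measure solving the $k$-th system. By Theorem \ref{thm:moments} that system would have a real solution. Hence $\Lambda\subseteq M$, and we take $M'$ from Lemma \ref{le:height}.

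Over $\FF$, the measure $\mu$ is a witness for every $w$ with $|w_j-W_j|\leq2\varepsilon_j$ for all $j\in J$. If $J$ is empty, this is already a contradiction. Otherwise, since $M'$ is closed, there are $r_j\in\FF$ with $\varepsilon_j<r_j<\frac14$ such that
\begin{equation}\label{eq:box}
M'\cap\{w:|w_j-W_j|\leq2r_j\text{ for all }j\in J\}=\emptyset.
\end{equation}
This holds over $\FF$, and hence over $\RR'$.

\emph{Step 2: scales.} Call $r_i$ and $r_j$ equivalent if each is at least some finite power of the other. Let $\rho_j$ be a quarter of the least $r_i$ equivalent to $r_j$. Then $r_j^{s_0}\leq\rho_j\leq r_j/4$ for some $s_0\in\N$. Call $j$ \emph{coarse} if $\rho_j\geq2^{-sn}$ for some $s\in\N$, and \emph{fine} otherwise.

Let $\xi_1>\xi_2>\dots$ be the distinct values of $\rho_j$ for fine $j$. Each of them is smaller than every finite power of its predecessor. Therefore, of two distinct monomials in the $\xi_i$, one is smaller than $2^{-sn}$ times the other for all $s\in\N$.

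Consider the set
$$M^+:=\{(w,y):\text{some }w'\in M'\text{ satisfies }|w_j-w_j'|\leq y_j\text{ for all }j\in J\}.$$
Eliminate the quantifier, treating the coefficients that define $M'$ as parameters. This describes $M^+$ by the signs of finitely many non-zero polynomials $G_l$ whose coefficients have small height. Let $a\geq2$ be a power of $2$ with $\deg G_l\leq a/2$ for all $l$. The positive real constants $c_1,c_2,c_3$ below depend only on $a$, on $|J|$ and on the number of the $G_l$.

\emph{Step 3: the lottery.} Fix a real $\eta\in(0,1)$. For each $j\in J$, Lemma \ref{le:count} applies to $r_j$ and a suitable point of the $j$-th gap, and gives a function $N_j$. We take $s$ so large that $C_ar_j^s\leq\eta\rho_j^a$. For coarse $j$ take $\tilde\rho_j$ from Lemma \ref{le:scale}. For fine $j$ let $\tilde\rho_j$ be the constant $\rho_j$. In the product $\Omega$ of all these lotteries, the \emph{deviations}
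$$\delta_j:=(N_j-\E N_j)/\rho_j,\qquad\delta_j':=\tilde\rho_j/\rho_j-1$$
have $a$-th moments at most $\eta$. A non-constant monomial of degree at most $a/2$ in the deviations is a product of $a/2$ factors, each a deviation or $1$. By repeated use of the Cauchy--Schwarz inequality, its square has expectation at most $\eta^{2/a}$.

From now on, products of vectors are taken coordinatewise. The polynomials
$$\tilde G_l(v,u):=G_l(\E N+\rho v,\rho u)$$
over $\RR'$ are non-zero. Fix a rational grid in $[0,1]^J\times[1,2]^J$ with more than $a/2$ times the number of the $G_l$ points in each direction. No product of that many non-zero polynomials of degree at most $a/2$ vanishes on the whole grid. By compactness over $\R$ and transfer, there is therefore a grid point $(v,u)$ at which every $|\tilde G_l|$ is at least $c_1$ times the largest absolute value of a coefficient of $\tilde G_l$. Changing the signs of some $G_l$, we may assume that all $\tilde G_l(v,u)$ are positive.

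Taylor expansion at $(v,u)$ gives
\begin{equation}\label{eq:taylor}
\Gamma_l:=G_l(N+\tilde\rho v,\tilde\rho u)=\tilde G_l(v+\delta+\delta'v,\;u+\delta'u)=\tilde G_l(v,u)\,(1+Z_l).
\end{equation}
Here $Z_l$ is a polynomial in the deviations of degree at most $a/2$ and without constant term. Its coefficients are bounded independently of $\eta$. Hence $\E(Z_l^2)^{1/2}\leq c_2\eta^{1/a}$.

\emph{Step 4: the contradiction.} The point $(\E N+\rho v,\rho u)$ is not in $M^+$. Otherwise some $w'\in M'$ would satisfy $|w_j'-W_j|\leq3\rho_j+\frac54r_j\leq2r_j$ for all $j$, contrary to \eqref{eq:box}. On the other hand, $(N+\tilde\rho v,\tilde\rho u)$ lies in $M^+$ at every $\omega\in\Omega$, because $N(\omega)\in\Lambda\subseteq M'$ and $0\leq v_j\leq u_j$. So for every $\omega$ there is an $l$ with $\Gamma_l(\omega)\leq0$.

Write $\Gamma_l=\sum_\alpha h_{l,\alpha}\xi^\alpha$, where the $h_{l,\alpha}$ are internal functions of small height. For some $s_1\in\N$, their non-zero values lie between $2^{-s_1n}$ and $2^{s_1n}$ in absolute value. Divide $\Omega$ into at most $c_3$ non-empty internal sets on which all $h_{l,\alpha}$ have constant sign. By Step 2, the sign of $\Gamma_l$ on such a set $\Omega'$ is that of the coefficient of the largest monomial that occurs there. So for some $l$, either all $h_{l,\alpha}$ vanish on $\Omega'$, or this leading coefficient $h_{l,\beta}$ is negative on $\Omega'$. In the second case
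$$\E(1_{\Omega'}\Gamma_l)\leq\E(1_{\Omega'})\Big(-2^{-s_1n}\xi^\beta+2^{s_1n}\sum_{\xi^\alpha<\xi^\beta}\xi^\alpha\Big)\leq0,$$
where the sum runs over the finitely many monomials of $\Gamma_l$. In the first case $\E(1_{\Omega'}\Gamma_l)=0$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
$$\E(1_{\Omega'})\leq-\E(1_{\Omega'}Z_l)\leq\E(Z_l^2)^{1/2}\leq c_2\eta^{1/a}.$$
Summing over the sets $\Omega'$ gives $1\leq c_2c_3\eta^{1/a}$. This is false for small $\eta$.
\end{proof}

\section{Hilbert's 17th problem}\label{sec:h17}
For a single inequality, Theorem \ref{thm:main} gives certificates in the two situations covered by the half-degree principle, namely on $\R^n$ and on the non-negative orthant. The case $r=1$ of the lower bound below is contained in \cite[Theorem 4.1]{BGP} and its proof, and we derive the general case from the results of that paper.

\begin{thm}\label{thm:h17}
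For every $d$ there is a constant $C(d)$ such that $(1)$ and $(2)$ hold for all $n\geq1$ and all non-zero symmetric $f\in\R[X_1,\ldots,X_n]$ of degree at most $d$.
\begin{enumerate}
\item If $f\geq0$ on $\R^n$, then $\sigma f=f^{2e}+\sigma'$ for some $e\geq0$ and symmetric sums of squares $\sigma,\sigma'$, with all terms of degree at most $C(d)n$. In particular, $f$ is a sum of squares of rational functions with the common denominator $\sigma$, and $\sigma$ vanishes in $\R^n$ only where $f$ does.
\item If $f\geq0$ on $\R^n_{\geq0}$, then such an identity holds with $\sigma$ and $\sigma'$ of the form $\sum_I\sigma_I\prod_{i\in I}X_i$. Here the $\sigma_I$ are sums of squares and all summands have degree at most $C(d)n$.
\end{enumerate}
In the other direction:
\begin{enumerate}
\item[(3)] For all $r\geq1$ and $n\geq2$ there is a positive symmetric $f\in\R[X_1,\ldots,X_n]$ of degree $4r$ such that $\deg\sigma_0\geq2r\lfloor n/2\rfloor$ in every identity $\sigma_1f=\sigma_0$ with non-zero sums of squares $\sigma_0,\sigma_1$.
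\end{enumerate}
\end{thm}
\begin{proof}
$(1)$ Apply Theorem \ref{thm:main} to the system $-f\geq0$, $f\neq0$. Then $f=\sigma(f^{2e}+\sigma')/\sigma^2$.

$(2)$ Apply $(1)$ to $f(X_1^2,\ldots,X_n^2)$ and average over all sign changes of the variables. The average of a square has the form $\sum_Iq_I(X_1^2,\ldots,X_n^2)^2\prod_{i\in I}X_i^2$. Now replace $X_i^2$ by $X_i$.

$(3)$ Let $k:=\lfloor n/2\rfloor$ and $h:=(p_1-k)(p_1-k-1)+\varepsilon$. By \cite[Theorem 1.2 and Lemma 2.1]{BGP}, for small $\varepsilon>0$ there is no identity $s_1h=s_0$ of functions on $\{0,1\}^n$ in which $s_0$ and $s_1\neq0$ are sums of squares of polynomials of degree less than $k$.

Let $Z:=\{0,\ldots,2r-1\}$. Let $\chi$ be the polynomial of degree less than $2r$ which is $0$ at the even and $1$ at the odd elements of $Z$. Put
$$f:=h(\chi(X_1),\ldots,\chi(X_n))+\lambda\sum_{i=1}^n\prod_{z\in Z}(X_i-z)^2.$$
The first term is bounded below and is positive near $Z^n$. So $f$ is positive for large $\lambda$.

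Suppose that $\sigma_1f=\sigma_0$ with $\deg\sigma_0<2rk$. Translate this identity by vectors tending to $0$ at which $\sigma_1$ does not vanish. Restrict to $Z^n$, normalize the sum of the values of $\sigma_1$ to $1$, and pass to a limit. Sums of squares of bounded degree form a closed cone of functions on a finite set. So we obtain such an identity of functions on $Z^n$ with $\sigma_1\neq0$.

The weights $2^{2-2r}\binom{2r-1}z$ define one probability measure on the even elements of $Z$ and one on the odd elements. The two have the same moments up to degree $2r-2$. Hence the polynomials of degree less than $r$ have a basis $B_0,\ldots,B_{r-1}$ that is orthonormal for both. Every function on $Z$ equals $P+\chi Q$ with $P,Q$ of degree less than $r$, and a monomial of degree less than $rk$ has fewer than $k$ exponents that are at least $r$. So every polynomial $q$ of degree less than $rk$ agrees on $Z^n$ with an expression
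$$\sum_\alpha q_\alpha(\chi(X_1),\ldots,\chi(X_n))\prod_iB_{\alpha_i}(X_i),\qquad\deg q_\alpha<k.$$
The mean of $q^2$ over the points with parity vector $y\in\{0,1\}^n$, taken with the product weights, is $\sum_\alpha q_\alpha(y)^2$. Taking these means in $\sigma_1f=\sigma_0$ gives an identity $s_1h=s_0$ of the excluded kind.
\end{proof}

{\bf Open question:}

Theorem \ref{thm:h17} shows that $C(d)$ must grow at least linearly in $d$, but our proof gives no explicit upper bound for it. Is $D(n,d)=O(dn)$ with an absolute constant? Also, Theorem \ref{thm:moments} uses the ordering of the real line. We do not know whether Theorem \ref{thm:main} remains true when $S_n$ permutes $n$ vectors of a fixed dimension greater than one.

\end{document}
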